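\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\1{\mathbf{1}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cT{\mathcal{T}}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{\bf Time-invariant average consensus in $\log_\nu N+O(1)$ steps\\
for any number of agents and any in-degree $\nu\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that $N$ agents, each reading at most $\nu\ge3$ positions per step, can reach the exact average of their initial positions in at most $\log_\nu N+C$ steps of one fixed linear update. The number $N$ is arbitrary, and $C$ is an absolute, very large, constant. This matches up to an additive constant the lower bound $\log_\nu N$, which Delvenne, Carli and Zampieri attained when $N$ is a power of $\nu$. As in their formulation, weights may be negative and only the in-degree is constrained. We also show that $\lceil\log_\nu N\rceil$ steps are not always enough, and that the statement fails for $\nu=2$.
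\end{abstract}

\section{Introduction}

Computing an average over a network is a basic step in vehicle coordination, distributed estimation and decentralized learning. When the network can be designed, one wants to know how fast the average can be obtained with a given number of links per agent. Delvenne, Carli and Zampieri \cite{DCZ} studied this question for $N$ agents that store one number each and read at most $\nu$ numbers per step, their own included. They observed that $\log_\nu N$ steps are necessary. For $N$ a power of $\nu$, they attained this bound with a fixed matrix supported on a de Bruijn graph \cite{dB}. They asked whether a linear time-invariant strategy that is deadbeat, i.e., exact after finitely many steps, exists for other values of $N$.

Much of the later work on exact averaging relaxes the model. Sundaram and Hadjicostis \cite{SH} keep the matrix fixed and let each agent recover the average from its past values. Hendrickx, Jungers, Olshevsky and Vankeerberghen \cite{HJOV} study time-varying weights on a given graph. Sequences of sparse matrices whose product is the averaging matrix are built in \cite{NJYU,JNUY}, with degrees that depend on the prime factors or on a partition of $N$. Takezawa et al.\ \cite{TSBNY} treat every $N$ and $\nu$ with a time-varying sequence of length at most $2\log_\nu N+2$. With a time-varying graph and a second variable per agent, $\lceil\log_2N\rceil$ rounds suffice for every $N$ \cite{BKS,DJYYY}. Within the original model, the $0/1$ roots of the all-ones matrix have been investigated \cite{TVD}, but they lead only to sizes that are powers of the degree.

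In this paper we keep the model of \cite{DCZ} and determine the optimal time up to an additive constant, for all $N$ and all $\nu\ge3$: it is $\log_\nu N+O(1)$, uniformly in $N$ and $\nu$. The mere existence of a deadbeat strategy turns out to be easy (Proposition \ref{forest}). The difficulty lies in the additive constant. To obtain it, the set of agents heard by any given agent must grow by essentially the full factor $\nu$ at every step, with a bounded total loss, and this leaves very few links for correcting the weights. We also prove that the bound $\lceil\log_\nu N\rceil$ is not attained when $\nu^k-\nu^{k-1}/4<N<\nu^k$, and that no deadbeat strategy exists for $\nu=2$, $N=3$. Our strategies use negative and possibly large weights, some agents are read by many others, and the constant is far too large for practical use.

Two ingredients have earlier origins. Describing a graph by a polynomial matrix $P(z)$ and applying elementary operations to $I-P(z)$ is a method of symbolic dynamics \cite{BW}. Our multiscale selection of positions in a word is in the spirit of Krieger's marker lemma \cite{Kr} and of deterministic coin tossing \cite{CV}, and it produces a universal hitting set in the sense of \cite{ZKM}. Everything we use is proved below.

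Section \ref{prelim} introduces words and polynomial matrices, and Section \ref{problem} states the problem. Section \ref{construction} contains the main construction. In Section \ref{quick} we deduce the main theorem, prove the lower bounds and compare with other strategies. Section \ref{concl} lists open questions.

\section{Preliminaries on words and polynomial matrices}\label{prelim}

We write $\1$ for the all-ones column vector and $e_i$ for the coordinate vectors. The indices of a square matrix $M$ are called \emph{states}, and $M_x$ is the row of state $x$. A nonzero entry $M_{xy}$ is an \emph{arc} from $x$ to $y$. Thus arcs point from the reader to the agent that is read. The weight of a walk is the product of the entries along it, and $(M^t)_{xy}$ is the total weight of the walks of length $t$ from $x$ to $y$.

Words are written over $\Sigma=\{0,\dots,\nu-1\}$, and $|\xi|$ is the length of $\xi$. The \emph{successors} of $x=x_1\cdots x_k$ are the $\nu$ words $x_2\cdots x_ks$, $s\in\Sigma$, and $x$ is a \emph{predecessor} of each of them. This relation defines the de Bruijn graph on $\Sigma^k$.

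We also use square matrices $P(z)$ over $\R[z]$ with $P(0)=0$. A monomial $wz^j$ in the entry $(x,y)$ represents an arc of weight $w$ that takes $j$ steps. We say that $P$ \emph{settles at time $t$ with masses $\pi$}, where $\pi$ is a nonzero row vector, if the coefficient of $z^s$ in $(I-P)^{-1}$ equals $\1\pi$ for all $s\ge t$. For $P=zM$ this means $M^s=\1\pi$ for $s\ge t$. Comparing high-order coefficients in $(I-P)(I-P)^{-1}=I$ shows that a matrix that settles satisfies $P(1)\1=\1$.

\begin{lemma}\label{conj}
Let $P$ settle at time $t$ with masses $\pi$, and let $U,V$ be polynomial matrices, possibly rectangular, with $U(1)\1=\1$. For $s\ge t+\deg U+\deg V$, the coefficient of $z^s$ in $U(I-P)^{-1}V$ is $\1\pi V(1)$.
\end{lemma}

\begin{proof}
If $U_i,V_j$ are the coefficients of $U,V$, this coefficient is $\sum_{i,j}U_i\1\pi V_j=U(1)\1\pi V(1)$.
\end{proof}

\section{Problem formulation}\label{problem}

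The positions of $N\ge2$ agents form a vector $x(t)\in\R^N$. Under a constant linear feedback they evolve by $x(t+1)=Mx(t)$. A real $N\times N$ matrix $M$ is a \emph{deadbeat strategy of in-degree $\nu$ and time $t$} if:
\begin{itemize}
\item[(A)] $M\1=\1$ and $\1^TM=\1^T$;
\item[(B)] no row of $M$ has more than $\nu$ nonzero entries, the diagonal entry included;
\item[(C)] $M^t=\frac1N\1\1^T$.
\end{itemize}
Following \cite{DCZ}, we impose no sign condition and no sparsity condition on the columns. Let $T_\nu(N)$ be the least possible $t$, with $T_\nu(N)=\infty$ if there is no such strategy. A row of $M^t$ has at most $\nu^t$ nonzero entries, which gives the bound of \cite{DCZ}:
\begin{equation}\label{lower}
T_\nu(N)\ge\lceil\log_\nu N\rceil .
\end{equation}
Their main result is $T_\nu(\nu^k)=k$. Our goal is to bound $T_\nu(N)-\log_\nu N$ by an absolute constant for all $\nu\ge3$ and all $N$.

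\section{Thinned de Bruijn strategies}\label{construction}

We start from a de Bruijn graph with somewhat fewer than $N$ states. We first free some links at well separated places, at the price of a bounded number of steps. We then add states and give them the right mass by a similarity over $\R[z]$. The arcs created by the similarity are moved to the free links, and are finally replaced by ordinary arcs through further states.

Throughout this section $\nu\ge3$, and we use the constants
\[
a=384,\qquad c=2a+3,\qquad g=7200c,\qquad r=5c,\qquad d=24r .
\]
We put $k=\lfloor\log_\nu N\rfloor-r$ and $m=\nu^k$, and we \emph{assume that $k\ge10^9$}. Let $\Delta=2^J$ be the power of two with $96\Delta\le k<192\Delta$, and let $L=16\Delta$. Then $J\ge23$, and so
\begin{equation}\label{sizes}
k\ge6L,\qquad \Delta\ge\max(g,\,12cJ,\,3d),\qquad \nu^rm\le N<\nu^{r+1}m .
\end{equation}

\subsection{Marks}

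We need a local rule that marks positions of a sequence. Marks must always be far apart, yet it must often be possible to create one by choosing a few letters.

For $\omega\in\Sigma^\Z$, let $\beta_n=1$ if $\omega_{n-c+1}\cdots\omega_n$ has the form
\begin{equation}\label{pattern}
0^{a+1}\,1\,{*}^{a}\,1 ,
\end{equation}
where each $*$ is an arbitrary letter, and let $\beta_n=0$ otherwise. Two occurrences of \eqref{pattern} cannot overlap, since the initial zeros of the later one would cover a prescribed $1$ of the earlier one.

Put $\Delta_j=2^j+c$ and $W_j=2\Delta_j$. We define sets $\cE_j\subset\Z$, starting from $\cE_0=\{n:\beta_n=1,\ \beta_{n-c}=0\}$. An element $n$ of $\cE_j$ is \emph{isolated} if $\cE_j\cap[n-W_j,n)=\emptyset$. Its \emph{label} is $\beta_{n+c}$. It is a \emph{winner} if it is the last of four consecutive elements of $\cE_j$ whose three gaps are at most $W_j$ and whose word of labels ends with $110$, $001$ or $0101$. Then
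\[
\cE_{j+1}=\{n: n\in\cE_j\text{ is isolated}\}\cup\{n+c: n\in\cE_j\text{ is a winner}\}.
\]
The elements of $\cE_J$ are the \emph{marks} of $\omega$.

\begin{lemma}\label{marks}
\begin{itemize}
\item[(i)] Whether $n$ is a mark is a fixed function of $\beta_{n-L+c},\dots,\beta_n$, and hence of $\omega_{n-L+1}\cdots\omega_n$.
\item[(ii)] Distinct marks differ by at least $\Delta$.
\item[(iii)] Among any $L$ consecutive integers there is an $n$ such that some sequence agreeing with $\omega$ up to position $n$ has a mark in $[n,n+2c]$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{sizes}, $\sum_{j<J}W_j\le2\Delta+2cJ\le13\Delta/6$.

(i) Membership of $n$ in $\cE_j$ is determined by $\beta_{n-R_j},\dots,\beta_n$, where $R_0=c$ and $R_{j+1}=R_j+c+3W_j$. We have $R_J\le7\Delta\le L-c$.

(ii) We show that distinct elements of $\cE_j$ differ by at least $\Delta_j$. This is clear for $j=0$. The element preceding a winner is not isolated. It is not a winner either: the labels of a winner end with $110$ or $01$, and no word ending with $1100$, $1101$, $010$ or $011$ is winning. Hence two elements that are each isolated or winning differ by at least $2\Delta_j$. Their images in $\cE_{j+1}$ differ by at least $2\Delta_j-c=\Delta_{j+1}$.

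(iii) Let the integers be $[\ell_J,\ell^*]$, and put $\ell_j=\ell_{j+1}+6W_j$, so that $\ell_0\le\ell^*$. Consider the statement
\begin{quote}
$(H_j)$: if $n\in[\ell_j,\ell^*]$, no sequence agreeing with $\omega$ up to $n$ has an element of $\cE_j$ in $[n,n+2c]$.
\end{quote}
The statement $(H_0)$ is false, as one sees by writing $1^c$ and then \eqref{pattern} after position $n$. We must prove that $(H_J)$ is false, so it suffices to show that $(H_{j+1})$ implies $(H_j)$.

Assume $(H_{j+1})$. Then no element of $\cE_j(\omega)\cap[\ell_{j+1},\ell^*]$ is isolated. Suppose this set has at least six elements. The word of its first three, four or five labels ends with $00$, $11$ or $010$. Let $n$ be the next element. By rewriting the $c$ letters after $n$ we can give it either label, without changing the earlier labels or $\cE_j\cap(-\infty,n]$. We can therefore make $n$ a winner, contrary to $(H_{j+1})$.

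So the set has at most five elements. Each is within $W_j$ of the preceding element of $\cE_j$, so all are smaller than $\ell_{j+1}+5W_j$. Thus $\cE_j(\omega)$ does not meet $[\ell_j-W_j,\ell^*]$. If a sequence violated $(H_j)$ at $n$, its first element of $\cE_j$ in $[n,n+2c]$ would be isolated. It would then lie in $\cE_{j+1}$, again contrary to $(H_{j+1})$.
\end{proof}

A word of length at least $L$ is \emph{marked} if its last position is a mark. It is \emph{ready} if it becomes marked after appending at most $2c$ suitable letters, possibly none. Both properties depend only on the last $L$ letters. By (iii), among any $L$ consecutive prefixes of a word, all of length at least $L$, one is ready. In particular marked words exist. A word of zeros is not marked.

\subsection{Thinning the de Bruijn graph}

The $m$ elements of $\Sigma^k$ are the \emph{main states}. A main state is \emph{thin of kind $0$} if it is marked. It is \emph{thin of kind $1$} if it is not marked, but becomes marked when its last $3L$ letters are deleted. These properties depend only on the last $4L$ letters. For $\kappa\in\{0,1\}$ let
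\[
\varphi_\kappa(0)=\varphi_\kappa(k)=1,\qquad
\varphi_\kappa(i)=\binom{i}{2\lfloor i/\Delta\rfloor+\kappa}\quad(0<i<k),
\]
and let $\varphi_\kappa(i)=0$ outside $[0,k]$.

We define an $m\times m$ matrix $B$. A state that is not thin has an arc of weight $1/\nu$ to each successor. A thin state $x_1\cdots x_k$ of kind $\kappa$ has a single arc, of weight $1$, to the successor $x_2\cdots x_{k+1}$ determined by
\[
\sum_{i=0}^k\varphi_\kappa(i)\,x_{k+1-i}\equiv0\pmod\nu .
\]
Each thin state thus has $\nu-1$ free links. They cost only $g$ steps.

\begin{proposition}\label{thin}
$B^{k+g}=\frac1m\1\1^T$.
\end{proposition}

\begin{proof}
Fix $x=\omega_{1-k}\cdots\omega_0$ and $y=\omega_{g+1}\cdots\omega_{g+k}$. The de Bruijn walks of length $k+g$ from $x$ to $y$ correspond to the choices of $\omega_1,\dots,\omega_g$. Let $\chi_{n,\kappa}$ be the indicator that $\omega_{n-k}\cdots\omega_{n-1}$ is thin of kind $\kappa$, and let $\zeta$ be a primitive $\nu$th root of unity. Then
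\[
(B^{k+g})_{xy}=\nu^{-k-g}\sum_{\omega_1,\dots,\omega_g}\ \prod_{n=1}^{k+g}
\Big(1+\sum_{\kappa=0}^1\sum_{\alpha=1}^{\nu-1}\chi_{n,\kappa}\,
\zeta^{\alpha\sum_j\varphi_\kappa(n-j)\omega_j}\Big).
\]
Expand the product. The constant term contributes $1/m$. Every other term has the form $\chi\,\zeta^{\sum_j\gamma(j)\omega_j}$, where
\[
\chi=\prod_{n\in S}\chi_{n,\kappa_n},\qquad
\gamma(j)=\sum_{n\in S}\alpha_n\varphi_{\kappa_n}(n-j),
\]
the set $S$ is nonempty, and $0<\alpha_n<\nu$. We show that each such term sums to zero. By Lemma \ref{marks}(ii) we may assume that elements of $S$ with the same $\kappa_n$ differ by at least $\Delta$, since otherwise $\chi=0$. As $k+g<193\Delta$, this gives $|S|\le386$.

Suppose first that every $n\in S$ is either early, meaning $n<g/2$, or late, meaning $n-k>g/2+1$. If there is an early element, let $j$ be the largest one. Otherwise let $j=\min S-k$. In both cases $1\le j\le g$, the factor $\chi$ does not depend on $\omega_j$, and $\gamma(j)$ equals a single $\alpha_n$. The sum over $\omega_j$ therefore vanishes.

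In the remaining case, some window $[n-k,n]$ with $n\in S$ contains one of the two halves of $[1,g]$. On that half, each function $j\mapsto\varphi_{\kappa_n}(n-j)$ changes its defining formula at most three times. Since $3\cdot386+1<1200$, the half contains an interval $F$ of $3c$ integers on which each function is either zero or a single polynomial $\binom{n-j}{s_n}$, with $s_n=2\lfloor(n-j)/\Delta\rfloor+\kappa_n<a$. At least one function is of the second form. The degrees $s_n$ are distinct, because the parity of $s_n$ determines the kind, and elements of the same kind are at least $\Delta$ apart. If $s_n$ is the largest degree, the finite difference of order $s_n$ of $\gamma$ on $F$ equals $\pm\alpha_n$. Hence any $a$ consecutive integers of $F$ include a $j$ with $\gamma(j)\not\equiv0\pmod\nu$.

By Lemma \ref{marks}(i), $\chi$ is a function of the bits $\beta_i$, and so it is a linear combination of products of these bits. A product that is not identically zero is the indicator that \eqref{pattern} occurs at certain disjoint places. It does not depend on some $a$ consecutive letters in $F$. Indeed, if one of these places meets the middle third of $F$, it lies within $F$ and we take its starred positions. Otherwise we take positions in the middle third. One of these $a$ positions $j$ has $\gamma(j)\not\equiv0$, and the sum over $\omega_j$ vanishes.
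\end{proof}

Let $\delta(x)$ be the distance from $x$ to the set of thin states in the full de Bruijn graph. It depends only on the last $4L$ letters of $x$, and ready states have $\delta\le2c$. All predecessors of a main state have the same value of $\delta$. We call the state \emph{safe} if this value is not in $[1,2c]$.

\subsection{Adding states}

For $u\in\Sigma^L$, let $\cT(u)$ be the set of words $\xi$ such that $u\xi'$ is not ready for any proper prefix $\xi'$ of $\xi$. It contains the empty word, and all its words are shorter than $L$. A \emph{chamber of type $u$} is a copy of the set
\[
\{(\eta,\xi):\ \xi\in\cT(u),\ \eta\in\Sigma^{L-|\xi|}\},
\]
which has at most $L\nu^L$ elements. The state $(\eta,\xi)$ is an \emph{exit} if $u\xi$ is ready. The \emph{type} of a word of length at least $L$ is its suffix of length $L$. An \emph{entry word} is a word of length $k-L-2c$ that is ready once its last letter is deleted.

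We add the following \emph{auxiliary states}:
\begin{itemize}
\item one \emph{shared} chamber of each type;
\item for each entry word $v$, a number $q_v\ge0$ of \emph{private} chambers of the type of $v$;
\item one further state $o$.
\end{itemize}
The numbers $q_v$ will be chosen in Lemma \ref{count}. We put $q=\max_vq_v$.

Let $A$ be the following matrix on the auxiliary states. A chamber state $(\eta_1\eta',\xi)$ that is not an exit, where $\eta_1$ is a letter, has arcs of weight $1/\nu$ to the states $(\eta',\xi s)$, $s\in\Sigma$, of its chamber. Exits have zero rows. The state $o$ has one arc, of weight $1$, to an arbitrary chamber state.

Each chamber state has an \emph{image} among the main states. If the type $u$ is not ready, the image of $(\eta,\xi)$ is $0\cdots0u\xi$. If $u$ is ready, all states of the chamber are exits, and their image is a fixed successor of a thin state. Let $E$ be the matrix with an arc of weight $1$ from each exit to its image, and zero rows at the other auxiliary states.

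The image of a non-exit has $\delta>2c$. Indeed, it is not ready, and appending at most $2c$ letters and then deleting the last $3L$ leaves only zeros. It follows that the images of all exits are safe. Listing the main states first, we put
\[
P_0=\begin{pmatrix}zB&0\\ z^dE&zA\end{pmatrix}.
\]

\begin{lemma}\label{base}
$P_0$ settles at time $k+g+d+1$, with mass $1/m$ on main states and $0$ on auxiliary states.
\end{lemma}

\begin{proof}
For the rows of main states, use Proposition \ref{thin}. A walk from a chamber state reaches an exit in fewer than $L$ steps. Until then it appends letters with the same weights as the walk of $B$ from its image, since images of non-exits are not thin. It then joins that walk with a delay $d$. So for $s\ge d+L$, the row of a chamber state in the coefficient of $z^s$ is the row of its image in $B^{s-d}$. The state $o$ needs one more step.
\end{proof}

Let $\lambda=m/N$. The next lemma provides a matrix that transfers the fraction $1-\lambda$ of the mass of every main state, and that commutes with the dynamics away from the thin states.

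\begin{lemma}\label{phi}
There is a matrix $\Phi$, with rows indexed by main states and columns by auxiliary states, such that:
\begin{itemize}
\item[(i)] every row sums to $1-\lambda$, and every column except that of $o$ sums to $\lambda$;
\item[(ii)] every row has at most $q+33$ nonzero entries;
\item[(iii)] the rows $x$ of $\Phi E$ and of $B\Phi-\Phi A$ vanish if $\delta(x)>2c$, and do not depend on the first $2c$ letters of $x$ if $\delta(x)\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v$ be a word with $L\le|v|\le k-L-2c$, and let $K$ be a chamber of its type. Define a $0/1$ matrix $\Phi_{v,K}$, supported on the columns of $K$, whose entry $(x,(\eta,\xi))$ is $1$ exactly when
\[
x\text{ ends with }v\xi\qquad\text{and}\qquad x_{2c+1}\cdots x_{2c+|\eta|}=\eta .
\]
These conditions prescribe $|v|+L$ distinct letters, none among the first $2c$. So each column of $K$ sums to $\nu^{k-|v|-L}$. We write $\Phi_v$ when $K$ is the shared chamber.

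Every main state ends with $v\xi$ for exactly one pair in which $v$ is an entry word, of type $u$ say, and $\xi\in\cT(u)$. This pair is determined by the longest ready proper prefix of the state. Hence
\begin{equation}\label{partition}
\sum_{v\text{ entry}}\Phi_v\1=\1 .
\end{equation}

Fix a word $\mu$ of length $3L$ whose first $L$ letters form a marked word. For $u\in\Sigma^L$, all main states ending with $\mu u$ are thin. Let $\1_{\mu u}$ be their indicator vector, and put
\[
\Psi_u=\Phi_{\mu u}-\1_{\mu u}e_o^T-\sum_{s\in\Sigma}\Phi_{\mu us},
\]
where the last sum is omitted if $u$ is ready. If $u$ is ready, $\cT(u)$ contains only the empty word. Otherwise it consists of the empty word and the sets $s\,\cT(u_s)$, where $u_s$ is the type of $us$. In both cases $\Psi_u\1=0$. We take
\[
\Phi=\sum_{v\text{ entry}}\Big(\lambda\nu^{-2c}\!\!\sum_{K\text{ private to }v}\!\!\Phi_{v,K}
+(1-\lambda-q_v\lambda\nu^{-2c})\,\Phi_v\Big)+\sum_{u\in\Sigma^L}\gamma_u\Psi_u ,
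\]
with scalars $\gamma_u$ to be determined.

(i) The row sums are $1-\lambda$ by \eqref{partition}, and the columns of private chambers sum to $\lambda$. On each shared chamber the column sums are constant. Call the greatest length of a word of $\cT(u)$ the height of $u$. The matrix $\Psi_u$ has a nonzero column sum on the shared chamber of type $u$. Otherwise it affects only $o$ and shared chambers of smaller height. Choosing the $\gamma_u$ in order of decreasing height, we make the column sums of all shared chambers equal to $\lambda$.

(ii) The sum over $v$ contributes at most $q+1$ entries to row $x$. The sum over $u$ contributes at most two entries for each way of writing a suffix of $x$ as $\mu u\xi$ with $|\xi|<L$. Different ways give different marks in an interval of $L$ positions, so there are at most $L/\Delta=16$ of them.

(iii) The rows of $\Phi$ do not depend on the first $2c$ letters. If $x$ is not thin, $(B\Phi)_x$ is the mean of the rows of $\Phi$ at the successors of $x$. This gives the second assertion.

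For such an $x$, the rows $x$ of $B\Phi_{v,K}$ and $\Phi_{v,K}A$ agree in every column $(\eta',\xi s)$ of $K$. Both entries equal $1/\nu$ if $x$ ends with $v\xi$ and $x_{2c+2}\cdots x_{2c+1+|\eta'|}=\eta'$, and both vanish otherwise. In the remaining columns both rows vanish, unless a successor of $x$ ends with $v$.

Now let $\delta(x)>2c$. Then $x$ is neither ready nor thin, and no successor of $x$ is thin. So no successor ends with an entry word, with $\mu u$ or with $\mu us$, and $\1_{\mu u}$ vanishes at $x$ and at its successors. Thus $(B\Phi-\Phi A)_x=0$. Finally, $\Phi_x$ can be nonzero at an exit only if $x$ is ready, so $(\Phi E)_x=0$.
\end{proof}

We now conjugate $P_0$. With
\[
U=\begin{pmatrix}\lambda I&z^d\Phi\\0&I\end{pmatrix},\qquad
Q=\begin{pmatrix}B&0\\0&A\end{pmatrix},
\]
a direct computation gives $U^{-1}P_0U=zQ+X$, where
\begin{equation}\label{X}
X=\begin{pmatrix}
-z^{2d}\Phi E&\lambda^{-1}\big(z^{d+1}(B\Phi-\Phi A)-z^{3d}\Phi E\Phi\big)\\
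\lambda z^dE&z^{2d}E\Phi
\end{pmatrix}.
\end{equation}
Both $U$ and $U^{-1}$ have degree $d$, and $U(1)\1=\1$. By Lemmas \ref{conj} and \ref{base}, $zQ+X$ settles at time $k+g+3d+1$. By Lemma \ref{phi}(i), every state except $o$ now has mass $\lambda/m=1/N$.

\subsection{Moving the new arcs to the free links}

We call \emph{ports} the thin states and the exits. The row of a port in $Q$ has at most one nonzero entry. The matrix \eqref{X} also has nonzero rows at main states with $1\le\delta\le2c$, which have no free link. We remove these rows next.

\begin{lemma}\label{shift}
Let $\theta=(2c+1)\nu(q+33)^2$. There is a matrix $P=zQ+X$ that settles at time $k+g+(6c+3)d+1$, with mass $1/N$ on every state except $o$, and such that $X$ vanishes outside the rows of ports. Each row of $X$ contains at most $\theta$ monomials, of degrees between $d/2$ and $3d$.
\end{lemma}

\begin{proof}
With $\phi=q+33$, a row of \eqref{X} contains at most $\phi+2\nu\phi+\phi^2\le\nu\phi^2$ monomials. Its nonzero auxiliary rows are those of exits. For $j=2c$ it has the following properties:
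\begin{itemize}
\item its columns vanish at main states that are not safe;
\item its rows vanish at main states with $\delta>j$;
\item if $1\le\delta(x)\le j$, the row $X_x$ does not depend on the first $j$ letters of $x$.
\end{itemize}
We show how to pass from $j\ge1$ to $j-1$.

For each $x$ with $\delta(x)=j$, choose a successor $f(x)$ with $\delta(f(x))=j-1$, in such a way that the appended letter depends only on the last $4L$ letters of $x$. The states with a given value of $f$ are then exactly the $\nu$ predecessors of that value, and they have the same row in $X$. Define $Y$ by $Y_{f(x)}=\nu z^{-1}X_x$, all other rows being zero.

The states $f(x)$ are not safe, so $XY=0$ and $Y^2=0$. Their predecessors are not thin. Hence, for the current matrix $P=zQ+X$, the product $PY=zQY$ consists exactly of the rows of $X$ with $\delta=j$. Define $P'$ by
\[
I-P'=(I-P)(I-Y),\qquad\text{that is,}\qquad P'=zQ+(X-PY+Y).
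\]
The matrix $X-PY+Y$ has the three properties with $j-1$ in place of $j$. The main rows of $X(1)$ sum to zero, because $P(1)\1=\1$ and $B\1=\1$. So $Y(1)\1=0$. Since $(I-P')^{-1}=(I+Y)(I-P)^{-1}$, Lemma \ref{conj} shows that $P'$ settles with the same masses, at most $3d$ steps later.

Each stage adds to a row at most one other row, with its degrees lowered by one. After $2c$ stages, every row has at most $\theta$ monomials, of degrees between $d-2c\ge d/2$ and $3d$.
\end{proof}

\subsection{Removing the delays}

Let $n_0$ be the number of main and auxiliary states, and let $p$ be the number of ports. The main states ending with a fixed marked word of length $L$ are ports, so
\begin{equation}\label{ports}
p\ge\nu^{k-L}\ge L\nu^L\ge3d .
\end{equation}
The remaining $N-n_0$ agents will realize the delayed arcs. We first arrange that their number is suitable.

\begin{lemma}\label{count}
The numbers $q_v$ can be chosen so that $4d\theta p\le N-n_0\le\nu^{3r}p$.
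\end{lemma}

\begin{proof}
Start without private chambers, so that $p\le n_0\le m+1+L\nu^{2L}\le2m$. Add private chambers one at a time, running cyclically through the entry words, and stop as soon as $N-n_0\le\nu^{3r}p$.

If no chamber was added, then $q=0$ and $N-n_0\ge(\nu^r-2)p/2$. This exceeds $4d\theta p=96r(2c+1)33^2\nu p$.

Otherwise, let $p'$ be the number of ports before the last addition. By \eqref{ports}, the last chamber has at most $p'$ states. So $p\le2p'$ and
\[
N-n_0\ge(\nu^{3r}-1)p'\ge(\nu^{3r}-1)p/2 .
\]
In particular $n_0\le N$. For an entry word $v$, the columns of $\Phi_v$ in its chamber sum to $\nu^{2c}$. So by \eqref{partition}, each full cycle adds $m\nu^{-2c}$ states, and \eqref{sizes} gives $q\le\nu^{r+2c+1}$. Therefore $4d\theta\le96r(2c+1)\nu^{2r+4c+5}$. Since $r=5c$ and $c=771$, this is less than $(\nu^{3r}-1)/2$.
\end{proof}

\begin{proposition}\label{large}
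If $\nu\ge3$ and $k=\lfloor\log_\nu N\rfloor-r\ge10^9$, then
\[
T_\nu(N)\le k+g+(6c+9)d+1<\log_\nu N+5\cdot10^8 .
\]
\end{proposition}

\begin{proof}
Take the $q_v$ from Lemma \ref{count} and $P=zQ+X$ from Lemma \ref{shift}, and put $D=3d$. We add states $h_1,\dots,h_D$, with an arc of weight $1$ from $h_i$ to $h_{i+1}$, where $h_{D+1}=o$. By Lemma \ref{count}, the other $N-n_0-D$ new states can be divided among the ports so that each port receives between $D\theta$ and $\nu^{3r}$ of them.

\emph{The trees.} We arrange the states received by a port $x$ in a rooted tree. Consider an ambient tree whose root has depth $1$, in which the nodes of depths $3,\dots,d/4+2$ have $\nu-1$ children and all other nodes have one child. It has $(\nu-1)^{d/4}\ge\nu^{3r}\ge\theta$ branches. Select the nodes of depths $1,2,3$. Give each monomial $wz^j$ of $X_x$ its own branch, and select that branch down to depth $j-1$, noting that $d/4+3\le j-1<D$. At most $D\theta$ nodes are now selected. Then select further nodes of depth at most $d/4+3$, parents before children, until the tree has the required size.

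We define an $N\times N$ matrix $M$ as follows. Keep the arcs of $Q$ and those of the $h_i$. Put an arc of weight $1$ from each port to its root, and from each tree node to each of its children. For a monomial $wz^j$ in $X_{xy}$, put an arc of weight $w$ from the last node of its branch to $y$. Finally, counting ports as depth $0$, give each port or tree node of depth $i$ a \emph{balancing arc} to $h_{i+1}$, with the weight that makes its row sum to one. Then $M\1=\1$. Ports have at most three arcs, and all other states have at most $\nu$.

\emph{The matrix $M$ settles.} Consider the walks that leave a port $x$, pass through new states only, and end at one of the $n_0$ old states. Those that use no balancing arc reproduce $X_x$. The others all reach $o$ after exactly $D+1$ steps. Their total weight is the sum of the balancing weights of $x$ and its tree. If the tree has $\sigma$ nodes, this sum is
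\[
(1+\sigma)-Q_x\1-\sigma-X_x(1)\1=1-P_x(1)\1=0 .
\]
Write $M$ in blocks, old states first, and let $W=(I-zM_{22})^{-1}$, which is a polynomial matrix of degree less than $D$. We have shown that $zQ+z^2M_{12}WM_{21}=P$. Block inversion gives
\[
(I-zM)^{-1}=\begin{pmatrix}I\\ zWM_{21}\end{pmatrix}(I-P)^{-1}
\begin{pmatrix}I&zM_{12}W\end{pmatrix}+\begin{pmatrix}0&0\\0&W\end{pmatrix}.
\]
Moreover $W(1)M_{21}\1=\1$, because $M\1=\1$. By Lemma \ref{conj}, $M^s=\1\pi$ for all $s\ge t:=k+g+(6c+9)d+1$, and the old states keep their masses. In particular $\pi M=\pi$ and $\pi\1=1$. A tree node is the endpoint of a single arc, of weight $1$, so it has the mass $1/N$ of its port.

\emph{The last masses.} Only $h_1,\dots,h_{D+1}$ may have a mass different from $1/N$. Using \eqref{ports}, choose $D$ different trees, and let $x_i,y_i$ be the nodes of depths $1$ and $2$ of the $i$th one. Their balancing weights are zero, so each of them has a single arc. Put
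\[
Y=\sum_{i=1}^D\gamma_i\,e_{y_i}(e_{h_i}-e_{h_{i+1}})^T,\qquad M'=(I-Y)M(I+Y).
\]
We have $Y^2=0$ and $Y\1=0$. Also $YMY=0$, since the only arc into $y_i$ comes from $x_i$. Thus $M'=M+MY-YM$ differs from $M$ only in the rows $x_i$ and $y_i$. Each of $h_1,\dots,h_{D+1}$ has a single arc, so the modified rows have at most three nonzero entries. Hence $M'$ satisfies (B).

For $s\ge t$ we have $M'^s=\1\pi'$, where
\[
\pi'=\pi(I+Y)=\pi+\frac1N\sum_i\gamma_i(e_{h_i}-e_{h_{i+1}})^T .
\]
Choose $\gamma_1,\dots,\gamma_D$ successively so that $h_1,\dots,h_D$ have mass $1/N$. There are $N$ states and $\pi'\1=1$, so $o$ has mass $1/N$ as well. This proves (C). Condition (A) follows from $M'\1=\1$ and $\pi'M'=\pi'$.
\end{proof}

\section{The quickest strategy for any number of agents}\label{quick}

It remains to treat bounded values of $\log_\nu N$. Here an elementary strategy suffices.

\begin{proposition}\label{forest}
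Let $\rho,b,t\ge1$ be integers with $\rho+b+1\le\nu$. If $N\le1+\rho(1+b+\dots+b^{t-1})$, then $T_\nu(N)\le t$.
\end{proposition}

\begin{proof}
Set one agent $h$ aside. Arrange the others in a forest with at most $\rho$ roots, at most $b$ children per node and at most $t$ levels. Let $Z_h=0$ and
\[
Z_i=\sum_{j\text{ child of }i}(e_j-e_h)^T,\qquad
v=e_h+\frac1N\sum_{j\text{ root}}(e_j-e_h),\qquad M=Z+\1v^T .
\]
Each row of $M$ has at most $\rho+b+1$ nonzero entries and sums to one. Each column other than $h$ sums to one, and therefore so does column $h$. Since $M\1=\1$, induction shows that $M^s-Z^s$ has identical rows for every $s\ge1$. As $Z^t=0$, the matrix $M^t$ has identical rows and unit column sums, which is (C).
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every $\nu\ge3$ and every $N\ge2$,
\[
\lceil\log_\nu N\rceil\le T_\nu(N)\le\log_\nu N+C .
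\]
\end{theorem}

\begin{proof}
The lower bound is \eqref{lower}. Let $k_1=10^9+r$. If $\log_\nu N\ge k_1$, apply Proposition \ref{large}. Otherwise apply Proposition \ref{forest} with $\rho=1$ and $b=\nu-2$. For $\nu\ge4$ we have $b^2\ge\nu$, so $T_\nu(N)\le2k_1+1$. For $\nu=3$ we get $T_3(N)\le N-1<3^{k_1}$.
\end{proof}

One might hope that \eqref{lower} is always an equality. This fails on a whole interval below each large power of $\nu$. From now on, $k$ is an arbitrary positive integer.

\begin{proposition}\label{gap}
If $\nu\ge2$ and $\nu^k-\nu^{k-1}/4<N<\nu^k$, then $T_\nu(N)\ge k+1$.
\end{proposition}

\begin{proof}
Suppose that $M$ satisfies (A), (B) and (C) with $t=k$, and let $s=\nu^k-N$. Every row has exactly $\nu$ nonzero entries, since $(\nu-1)\nu^{k-1}<N$. So $\nu^k$ walks of length $k$ start at each state, and they reach all $N$ states. Call such a walk \emph{unique} if no other walk of length $k$ has the same two ends. A unique walk has weight $1/N$. At most $2s$ walks from a given state are not unique.

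Fix an arc $(i,j)$, and consider the $\nu^{k-1}$ walks of length $k-1$ from $j$. At most $2s$ of them are not unique when preceded by $(i,j)$. At most $2s$ of them have an extension by a final arc that is not unique. Since $4s<\nu^{k-1}$, some walk is in neither group. Let $w$ be its weight and $\ell$ its endpoint. Then $M_{ij}w=1/N=wM_{\ell\ell'}$ for each of the $\nu$ arcs $(\ell,\ell')$. The weights of these arcs sum to one, so $M_{ij}=1/\nu$.

This holds for every arc. A unique walk therefore has weight $\nu^{-k}\ne1/N$, a contradiction.
\end{proof}

When the degree is large, the last two propositions give the exact optimum on these intervals.

\begin{corollary}
Let $k=\lceil\log_\nu N\rceil$ and suppose $\nu\ge6k$. Then $T_\nu(N)\le k+1$, with equality if $\nu^k-\nu^{k-1}/4<N<\nu^k$.
\end{corollary}

\begin{proof}
Use Proposition \ref{forest} with $\rho=2$, $b=\nu-3$ and $t=k+1$, noting that $2b^k\ge2\nu^k(1-3k/\nu)\ge N$. The equality follows from Proposition \ref{gap}.
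\end{proof}

Finally, the hypothesis $\nu\ge3$ cannot be dropped from Theorem \ref{main}.

\begin{proposition}
$T_2(3)=\infty$.
\end{proposition}

\begin{proof}
A deadbeat strategy $M$ is singular. Suppose some column has a single nonzero entry. This entry is $1$, and by (A) and (B) it is alone in its row. The complementary $2\times2$ block has rows $(\alpha,1-\alpha)$ and $(1-\alpha,\alpha)$, and singularity forces $\alpha=1/2$. All powers of $M$ then have dyadic entries, contrary to (C).

Otherwise every row and every column has exactly two nonzero entries. Up to permutations of rows and columns, $M=\alpha I+(1-\alpha)\Pi$ with $\Pi$ a cyclic permutation matrix. Its determinant is $\pm(\alpha^3+(1-\alpha)^3)$, which is nonzero for real $\alpha$.
\end{proof}

\subsection{Comparison with other strategies}

The block Kronecker strategy of \cite{DCZ} takes $\log_\nu N$ steps and requires $N$ to be a power of $\nu$. Theorem \ref{main} shows that, for $\nu\ge3$, lifting this requirement costs a bounded number of steps in the same model. The strategy of \cite{TSBNY} also covers every $N$, but it changes the matrix at each step and its bound is $2\log_\nu N+2$. The strategy of \cite{BKS,DJYYY} uses both time variation and extra memory, whereas ours uses neither. On the other hand, all these strategies have nonnegative weights and bounded out-degree, and they are efficient for networks of realistic size. The construction of Section \ref{construction} has none of these advantages.

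\section{Conclusions}\label{concl}

For every in-degree $\nu\ge3$ and every number $N$ of agents, the quickest linear time-invariant strategy with real weights reaches the exact average in $\log_\nu N+O(1)$ steps. The bound $\lceil\log_\nu N\rceil$ is not always attained. We have not settled the following questions:
\begin{itemize}
\item the best constant, and in particular whether $T_\nu(N)\le\lceil\log_\nu N\rceil+1$ for all $\nu\ge3$;
\item whether an additive constant is possible with nonnegative weights, or with out-degree also at most $\nu$;
\item whether $T_2(N)-\log_2N$ is bounded for all sufficiently large $N$.
\end{itemize}

\end{document}
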